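# A One-Inequality Convergence Proof for the Inertial Perturbed Projection Algorithm in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dang, Gao, and Han proved a convergence theorem for an inertial Krasnosel'skiĭ–Mann iteration with perturbed nonexpansive operators in a finite-dimensional Hilbert space, and applied it to the split feasibility problem. We derive their theorem from a single descent inequality, with no auxiliary convergence result. As in their setting, the operators converge pointwise to an operator with a fixed point, the inertial steps are summable, and the relaxation parameters satisfy $\sum_k\alpha_k(1-\alpha_k)=\infty$. The proof works for every strictly convex norm in finite dimensions, and the weighted operator errors need to be summable only at the fixed points of the limit operator.

## 1. Introduction

Given nonempty closed convex sets $C\subset R^n$ and $Q\subset R^m$ and a nonzero real $m\times n$ matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x$ with

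$$x\in C,\qquad Ax\in Q. \tag{1.1}$$

Write $P_S$ for the projection onto $S$ and $\lambda$ for the largest eigenvalue of $A^TA$. Byrne's CQ algorithm [2] iterates the operator

$$N=P_C\left(I-\gamma A^T(I-P_Q)A\right),\qquad \gamma\in(0,2/\lambda). \tag{1.2}$$

Zhao and Yang [3] replaced $C$ and $Q$ by approximating sets. This leads to a Krasnosel'skiĭ–Mann (KM) iteration with operators $N_k\to N$; see also Xu [4]. Dang, Gao, and Han [5] added an inertial step of the kind studied by Maingé [6]:

$$y^k=x^k+\theta_k\left(x^k-x^{k-1}\right),\qquad x^{k+1}=(1-\alpha_k)y^k+\alpha_kN_ky^k. \tag{1.3}$$

Their main result [5, Theorem 3.3] is restated below as Corollary 3.4. Its proof uses a recursion for distances, a second-order recursion for squared distances, and four quoted lemmas.

The shortest route that we know of in the literature is a reduction. One treats the inertial step as an error, as in [7, Remark 3.1], and does the same with $N_k-N$, as in [8, Section 4.3]. One then applies Combettes' theorem on the inexact KM iteration [9]. Written out in full, this route has three stages:

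1. An estimate of distances shows that the iterates are bounded.
2. A uniform bound for $N_k-N$ on a ball containing the iterates shows that the errors are summable.
3. An estimate of squared distances, whose cross terms are controlled by the first two stages, shows that a cluster point is fixed.

The pairing of an unsquared with a squared estimate persists in recent work on inexact iterations [10, Proposition 2.7], [11, Section 3]. The last stage can be replaced by a comparison with restarted exact iterations [10, Section 3], which requires both the exact KM theorem and a transfer lemma.

We replace the three stages by one inequality. First, we compare $N_ky^k$ with $N_kz$, where $z$ is a fixed point of $N$. The operator error is then measured at $z$ alone, so no bound on the iterates is needed in advance. Second, we use the identity

$$(1-\alpha)u+\alpha v=(1-\alpha)^2u+\alpha(1-\alpha)(u+v)+\alpha^2v. \tag{1.4}$$

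The triangle inequality then produces the weight $\alpha(1-\alpha)$ directly. No norm is squared, so there are no cross terms.

The ingredients have classical sources. Identity (1.4) is degree elevation for Bernstein polynomials. The resulting bound is a form of Groetsch's estimate [12], with the actual loss of length at the midpoint in place of the modulus of convexity. Inexact iterations in his uniformly convex setting are treated in [13, 14]. The use of midpoints together with compactness goes back to Krasnosel'skiĭ [15] and, for strictly convex norms, to Edelstein [16]. Our last step is the usual quasi-Fejér argument [9]. A different recentering of the operators, which uses fixed points of each $N_k$, appears in [17, Section 3.4]. Our contribution is to combine these ideas so that one estimate proves the whole theorem under weaker hypotheses. Like [5], and unlike [4, 9], we treat only finite dimensions.

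Section 2 fixes the terminology. Section 3 proves the convergence theorem and applies it to (1.1).

## 2. Preliminaries

An operator $T$ on a normed space is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. Its set of fixed points is $\operatorname{Fix}(T)$.

**Definition 2.1.** We write $N_k\to N$ if $N_kx\to Nx$ for every $x$. For $\rho>0$, the $\rho$-distances between two operators, and between two nonempty closed convex subsets of a Euclidean space, are

$$D_\rho(T_1,T_2)=\sup_{\|x\|\le\rho}\|T_1x-T_2x\|,\qquad d_\rho(S_1,S_2)=D_\rho(P_{S_1},P_{S_2}).$$

**Definition 2.2.** A norm is *strictly convex* if

$$\|v\|\le\|u\|\ \text{ and }\ \|u+v\|=2\|u\|\quad\Longrightarrow\quad u=v. \tag{2.1}$$

This is the usual notion, since the premises force $\|v\|=\|u\|$. Every Hilbert norm is strictly convex, because the premises give $\|u-v\|^2=2\|u\|^2+2\|v\|^2-\|u+v\|^2\le0$.

The rest of this section is standard and is needed only for the application to the SFP.

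**Definition 2.3.** Let $S_k$ and $S$ be nonempty closed convex subsets of a Euclidean space. Mosco convergence, written $S_k\overset{M}{\to}S$, means that the following two conditions hold:

1. Each point of $S$ is the limit of a sequence $s^k\in S_k$.
2. Each cluster point of any sequence $s^k\in S_k$ lies in $S$.

Recall that the projection onto a nonempty closed convex set $S$ satisfies

$$\langle x-P_Sx,\ s-P_Sx\rangle\le0\qquad\text{for all }s\in S. \tag{2.2}$$

**Lemma 2.4.** *Let $S$ and $S_k$ be nonempty closed convex subsets of a Euclidean space.*

1. *$P_S$ is nonexpansive, and $w=(I-P_S)x-(I-P_S)y$ satisfies $\|w\|^2\le\langle w,x-y\rangle$.*
2. *If $S_k\overset{M}{\to}S$, then $P_{S_k}\to P_S$.*

*Proof.* (1) Apply (2.2) at $x$ with $s=P_Sy$ and at $y$ with $s=P_Sx$. Adding gives $\langle w,P_Sx-P_Sy\rangle\ge0$. Both claims follow from $x-y=w+(P_Sx-P_Sy)$.

(2) Choose $s^k\in S_k$ with $s^k\to P_Sx$. Then $\|x-P_{S_k}x\|\le\|x-s^k\|\to\|x-P_Sx\|$. Hence $\{P_{S_k}x\}$ is bounded, and each of its cluster points is a point of $S$ nearest to $x$. The only such point is $P_Sx$. □

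## 3. The Inertial Perturbed Algorithm and Its Convergence

Let $C_k\subset R^n$ and $Q_k\subset R^m$ be nonempty closed convex sets, and put

$$\begin{aligned}U&=I-\gamma A^T(I-P_Q)A, & N&=P_CU,\\ U_k&=I-\gamma A^T(I-P_{Q_k})A, & N_k&=P_{C_k}U_k.\end{aligned}\tag{3.1}$$

The following facts are known (see [2, 3, 5]). We include proofs to keep the application self-contained.

**Lemma 3.1.** *Suppose that $C_k\overset{M}{\to}C$, $Q_k\overset{M}{\to}Q$, and $\gamma\in(0,2/\lambda)$.*

1. *The operators $N$ and $N_k$ are nonexpansive.*
2. *We have $N_k\to N$. Moreover, for $\rho>\max\{\|Ux\|,\|Ax\|\}$,*
$$\|N_kx-Nx\|\le d_\rho(C_k,C)+2\lambda^{-1/2}d_\rho(Q_k,Q). \tag{3.2}$$
3. *If (1.1) has a solution, then its solution set is $\operatorname{Fix}(N)$.*

*Proof.* (1) Let $w=(I-P_Q)Ax-(I-P_Q)Ay$. By Lemma 2.4(1),

$$\begin{aligned}\|Ux-Uy\|^2&=\|x-y\|^2-2\gamma\langle w,Ax-Ay\rangle+\gamma^2\|A^Tw\|^2\\&\le\|x-y\|^2-\gamma(2-\gamma\lambda)\|w\|^2.\end{aligned}$$

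Thus $U$ and $N=P_CU$ are nonexpansive. The same argument applies to $N_k$.

(2) Inserting the point $P_{C_k}Ux$ gives

$$\|N_kx-Nx\|\le\|P_{C_k}Ux-P_CUx\|+\gamma\lambda^{1/2}\|P_{Q_k}Ax-P_QAx\|.$$

The right side tends to zero by Lemma 2.4(2). Since $\gamma<2/\lambda$, this inequality also implies (3.2).

(3) Any solution $z$ satisfies $Uz=z$ and hence $Nz=z$. Conversely, let $x=Nx$, so that $x\in C$, and put $w=(I-P_Q)Ax$. Applying (2.2) to $x=P_C(x-\gamma A^Tw)$ and a solution $z$ gives $\langle w,Ax-Az\rangle\le0$. Since $(I-P_Q)Az=0$, Lemma 2.4(1) yields $w=0$, that is, $Ax\in Q$. □

**Algorithm 3.2** (see [5]). Choose $x^{-1},x^0\in R^n$. For $k=0,1,\dots$, choose $\alpha_k\in[0,1]$ and $\theta_k\ge0$, and compute $x^{k+1}$ from (1.3) with the operators $N_k$ of (3.1).

The main theorem concerns general operators. Its proof uses neither of the lemmas above.

**Theorem 3.3.** *Let $X$ be a finite-dimensional space with a strictly convex norm. Let $N_k:X\to X$ be nonexpansive, with $N_k\to N$ and $\operatorname{Fix}(N)\ne\emptyset$. Let $\{x^k\}$ satisfy (1.3) with $\alpha_k\in[0,1]$ and $\theta_k\ge0$. Assume that*

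$$\sum_k\alpha_k(1-\alpha_k)=\infty,\qquad \sum_k\theta_k\|x^k-x^{k-1}\|<\infty, \tag{3.3}$$

$$\sum_k\alpha_k\|N_kz-z\|<\infty\quad\text{for each }z\in\operatorname{Fix}(N). \tag{3.4}$$

*Then $\{x^k\}$ converges to a fixed point of $N$.*

*Proof.* Take any $z\in\operatorname{Fix}(N)$ and set

$$u^k=y^k-z,\qquad v^k=N_ky^k-N_kz,\qquad g_k=2\|u^k\|-\|u^k+v^k\|.$$

Since $\|v^k\|\le\|u^k\|$, we have $g_k\ge0$. By (1.3) and (1.4),

$$x^{k+1}-z=(1-\alpha_k)^2u^k+\alpha_k(1-\alpha_k)(u^k+v^k)+\alpha_k^2v^k+\alpha_k(N_kz-z).$$

The norms of the first three terms add up to at most $\|u^k\|-\alpha_k(1-\alpha_k)g_k$. Therefore

$$\|x^{k+1}-z\|+\alpha_k(1-\alpha_k)g_k\le\|x^k-z\|+\varepsilon_k(z), \tag{3.5}$$

where $\varepsilon_k(z)=\|y^k-x^k\|+\alpha_k\|N_kz-z\|$ is summable by (3.3) and (3.4).

Summing (3.5) shows that $\{x^k\}$ is bounded and that $\sum_k\alpha_k(1-\alpha_k)g_k<\infty$. By (3.3) and compactness, there is a subsequence along which $g_k\to0$ and $x^k$ tends to some point $p$. Along it, $y^k\to p$ and

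$$\|N_ky^k-Np\|\le\|y^k-p\|+\|N_kp-Np\|\to0,$$

so $u^k\to p-z$ and $v^k\to Np-z$. These limits satisfy the premises of (2.1). Hence $Np=p$.

We may now take $z=p$ in (3.5), which gives

$$\sup_{k\ge l}\|x^k-p\|\le\|x^l-p\|+\sum_{j\ge l}\varepsilon_j(p).$$

The right side tends to zero as $l$ runs through the subsequence. Thus $x^k\to p$. □

The theorem of Dang, Gao, and Han is a special case.

**Corollary 3.4** ([5, Theorem 3.3]). *Let $N$ and $N_k$ be nonexpansive operators on a finite-dimensional Hilbert space, with $N_k\to N$ and $\operatorname{Fix}(N)\ne\emptyset$. Suppose that $\alpha_k\in(0,1)$, that $\sum_k\alpha_k(1-\alpha_k)=\infty$, and that*

$$\sum_k\alpha_kD_\rho(N_k,N)<\infty\quad\text{for all }\rho>0. \tag{3.6}$$

*Fix $\theta\in[0,1)$ and, with the convention $1/0=\infty$, choose*

$$0\le\theta_k\le\min\left\{\theta,\ \frac{1}{\max\{k^2\|x^k-x^{k-1}\|^2,\ k^2\|x^k-x^{k-1}\|\}}\right\}. \tag{3.7}$$

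*Then the sequence defined by (1.3) converges to a fixed point of $N$.*

*Proof.* Rule (3.7) gives $\theta_k\|x^k-x^{k-1}\|\le k^{-2}$ for $k\ge1$. For $z\in\operatorname{Fix}(N)$ and $\rho>\|z\|$, we have $\|N_kz-z\|\le D_\rho(N_k,N)$. So (3.3) and (3.4) hold. □

*Remark 1.* Condition (3.4) is strictly weaker than (3.6). On the real line, take $N=0$, $N_kx=x/(k+1)$, and $\alpha_k=1/2$. Every term in (3.4) vanishes, while the series in (3.6) diverges. Theorem 3.3 also dispenses with the bound $\theta_k\le\theta<1$. It covers the variant in [5, Remark 1] as well, whose assumptions imply (3.3) and (3.4).

We can now treat the SFP. Case (1) below corresponds to [5, Theorem 3.4]. Case (2) shows that, for a solvable problem, approximation by supersets requires no rate of convergence. In that case the $N_k$ have a common fixed point, a situation also studied in [6, 17] under other conditions on the parameters.

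**Theorem 3.5.** *Under the hypotheses of Lemma 3.1, let $\{x^k\}$ be generated by Algorithm 3.2 and satisfy (3.3). Assume one of the following.*

1. *$\operatorname{Fix}(N)\neq\emptyset$ and, for all $\rho>0$,*
$$\sum_k\alpha_k\left(d_\rho(C_k,C)+2\lambda^{-1/2}d_\rho(Q_k,Q)\right)<\infty.$$
2. *Problem (1.1) has a solution, and $C\subset C_k$ and $Q\subset Q_k$ for all $k$.*

*Then $\{x^k\}$ converges to a fixed point of $N$. If (1.1) has a solution, the limit is a solution.*

*Proof.* By Lemma 3.1 and Theorem 3.3, it suffices to check (3.4). In case (1), apply (3.2) with $x=z$. In case (2), each $z\in\operatorname{Fix}(N)$ satisfies $z\in C\subset C_k$ and $Az\in Q\subset Q_k$, so $N_kz=z$. □

*Remark 2.* Theorem 3.4 of [5] does not explicitly assume $\operatorname{Fix}(N)\ne\emptyset$. Its condition (3.10) is printed as $\sum_k\|x^k-x^{k-1}\|<\infty$, although the estimate preceding it bounds $\theta_k\|x^k-x^{k-1}\|$. Case (1) above restores the factor $\theta_k$ and carries over the existence of a fixed point from [5, Theorem 3.3].

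The statement also holds as printed, with $\theta_k\in[0,1)$ and no fixed point assumed. Then $\{x^k\}$ is a Cauchy sequence, so $x^k$ and $y^k$ tend to a common limit $p$, and

$$\sum_k\alpha_k\|N_ky^k-y^k\|=\sum_k\|x^{k+1}-y^k\|<\infty.$$

Since $\sum_k\alpha_k=\infty$ and $\|N_ky^k-y^k\|\to\|Np-p\|$, it follows that $Np=p$.

## References

[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[2] C. Byrne, "Iterative oblique projection onto convex sets and the split feasibility problem," *Inverse Problems*, vol. 18, pp. 441–453, 2002.

[3] J. Zhao and Q. Yang, "Several solution methods for the split feasibility problem," *Inverse Problems*, vol. 21, pp. 1791–1799, 2005.

[4] H.-K. Xu, "A variable Krasnosel'skiĭ–Mann algorithm and the multiple-set split feasibility problem," *Inverse Problems*, vol. 22, pp. 2021–2034, 2006.

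[5] Y. Dang, Y. Gao, and Y. Han, "A perturbed projection algorithm with inertial technique for split feasibility problem," *Journal of Applied Mathematics*, vol. 2012, Article ID 207323, 2012.

[6] P.-E. Maingé, "Convergence theorems for inertial KM-type algorithms," *Journal of Computational and Applied Mathematics*, vol. 219, pp. 223–236, 2008.

[7] F. Cui, Y. Yang, Y. Tang, and C. Zhu, "Convergence analysis of an inexact inertial Krasnoselskii-Mann algorithm with applications," arXiv:1908.11029, 2019.

[8] M. Bravo, R. Cominetti, and M. Pavez-Signé, "Rates of convergence for inexact Krasnosel'skii-Mann iterations in Banach spaces," arXiv:1705.09340, 2017.

[9] P. L. Combettes, "Quasi-Fejérian analysis of some optimization algorithms," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 115–152, Elsevier, 2001.

[10] H. Ouyang, "On the stability of Krasnosel'skiĭ-Mann iterations," arXiv:2203.04527, 2022.

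[11] P. L. Combettes and J. I. Madariaga, "Almost supermartingale extensions of Olivier's theorem," arXiv:2607.02489, 2026.

[12] C. W. Groetsch, "A note on segmenting Mann iterates," *Journal of Mathematical Analysis and Applications*, vol. 40, pp. 369–372, 1972.

[13] T.-H. Kim and H.-K. Xu, "Robustness of Mann's algorithm for nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 327, pp. 1105–1115, 2007.

[14] P. Firmino and L. Leuştean, "Rates of (T-)asymptotic regularity of the generalized Krasnoselskii-Mann-type iteration," arXiv:2501.09523, 2025.

[15] M. A. Krasnosel'skiĭ, "Two remarks on the method of successive approximations," *Uspekhi Matematicheskikh Nauk*, vol. 10, no. 1, pp. 123–127, 1955.

[16] M. Edelstein, "A remark on a theorem of M. A. Krasnoselski," *American Mathematical Monthly*, vol. 73, pp. 509–510, 1966.

[17] D. Cortild and J. Peypouquet, "Krasnoselskii-Mann iterations: inertia, perturbations and approximation," *Journal of Optimization Theory and Applications*, 2025, doi:10.1007/s10957-024-02600-5.
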